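\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{mydef}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ein}{\epsilon^{\rm in}_{\rm gen}}
\newcommand{\eout}{\epsilon^{\rm out}_{\rm gen}}
\newcommand{\sgda}{{\rm SGDA}}
\newcommand{\sgdmax}{{\rm SGDmax}}

\title{Replace one step at a time:\\ A short stability proof for gradient-based minimax learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farnia and Ozdaglar bounded the generalization risk of stochastic gradient descent ascent (SGDA) and of stochastic gradient descent with exact maximization (SGDmax) in non-convex strongly-concave problems. We give a short, self-contained proof of both bounds. It replaces the sample used in a single iteration, bounds the effect deterministically, and sums over the iterations. It needs no conditioning on a burn-in time, no matrix diagonalization, and no smoothness of the maximized objective. We obtain the stated exponents and constants for all stepsize constants and horizons, with a factor $12$ reduced to $2$. As in the original argument, the maximum in the risk is taken sample by sample. The original definition instead places the maximum outside the expectation. For that risk we show that the stated bounds are false in general, that they hold for all sufficiently large horizons, and that they hold for every horizon with different constants.
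\end{abstract}

\section{Introduction}
A minimax learner fits its parameters against an adversary, and it may either update the two players together or let the adversary respond optimally at each iteration. \citet{FO} studied how this choice affects generalization. Their main result, Theorem 5 of that paper,\footnote{All numbered references to this work are to the arXiv version of October 2020.} concerns non-convex strongly-concave objectives. For both SGDA and SGDmax it bounds the generalization risk after $T$ iterations on $n$ samples by an explicit multiple of $T^{q/(q+1)}/n$, where $q$ depends on the algorithm.

The original proof follows two runs on neighboring datasets. For SGDA, it conditions on the runs agreeing until a time $t_0$ and derives a two-dimensional recursion for their expected distances. It then diagonalizes the recursion, estimates the condition number of the eigenvector matrix, and optimizes $t_0$. For SGDmax, it estimates the smoothness of the maximized objective through Danskin's theorem and invokes the non-convex stability theorem of \citet{HRS}. We remove these steps with the following observation:
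\begin{quote}
\emph{It suffices to compare two deterministic runs that differ in one iteration.}
\end{quote}
A change at iteration $t$ alters the final loss by at most $\min\{1,(K/t)(T/t)^q\}$ for an explicit $K$. The integral of this function over $t>0$, divided by $n$, is exactly the desired bound. Each algorithm then requires only a one-step estimate of a few lines.

The statement of the theorem needs one correction. \citet{FO} define the risk as $\max_\theta\E f$, whereas their proof treats $\E\max_\theta f$, a discrepancy pointed out by \citet{Lei}. The two risks agree when maximization and expectation commute, as in adversarial training. We prove the theorem at full strength for the second risk. For the first risk the theorem as printed cannot be proved, since we give a counterexample. Our argument nevertheless yields its rates for every $T$, and the printed inequalities themselves once $T$ exceeds a threshold independent of $n$. The contributions are:
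\begin{itemize}
\item Deriving stability from a deterministic estimate for the replacement of one iteration,
\item Proving the SGDA and SGDmax bounds by this single argument, with a smaller constant for SGDA,
\item Giving a counterexample and corrected bounds when the maximum is outside the expectation.
\end{itemize}

\section{Related Work}
\textbf{Stability of stochastic gradient methods:} The passage from stability to generalization is due to \citet{BE}. \citet{HRS} introduced the analysis through bounded and expansive updates, and obtained the form $T^{q/(q+1)}/n$ by conditioning on a burn-in time. \citet{Zhang} refine the analysis of the first time at which the runs separate. Sensitivity to a single random index was considered by \citet{EEP} for bagging and by \citet{London} for strongly convex stochastic gradient descent. These are the closest precedents for our approach. We let the sensitivity depend on the iteration, truncate it by the range of the loss, and sum it by the usual hybrid (telescoping) argument.\vspace{0.2cm}

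\noindent\textbf{Generalization of minimax learners:} For the risk $\max_\theta\E f$, \citet{Lei} convert stability of the parameters into generalization at the price of the condition number. So does the conference version of \citet{FO}; see Table 1 of \citet{OPZZ}, who also treat merely concave problems. We borrow from these works the device of evaluating the loss at the population maximizer. The proof of \citet{FO} is the only earlier proof we know of the two bounds considered here.\vspace{0.2cm}

\noindent\textbf{One-step estimates:} Our two coordinatewise inequalities for SGDA are a weaker form of Lemma 4 of \citet{FO}, and we reprove them. Combining them in a weighted norm is a classical device for nonnegative matrices. Our SGDmax estimate builds on two known ideas: a maximum of smooth functions is weakly convex (see, e.g., \citealp{Xiao}), and the instability of gradient descent is governed by negative curvature \citep{RR}.

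\section{Preliminaries}
Let $\W$ and $\Theta$ be closed convex subsets of Euclidean spaces. Passing to their affine hulls, we assume that they have nonempty interiors. We write $\|\cdot\|$ for the Euclidean norm. The objective $f(w,\theta;z)$ satisfies the following for every sample $z$.
\begin{assumption}
On $\W\times\Theta$, the function $f(\cdot,\cdot;z)$ has Lipschitz constant $L$ in $(w,\theta)$ and $L_w$ in $w$.
\end{assumption}
\begin{assumption}
On $\W\times\Theta$, the gradient $(\nabla_wf,\nabla_\theta f)$ exists and has Lipschitz constant $\ell$.
\end{assumption}
The objective is \emph{non-convex $\mu$-strongly-concave} if every $f(w,\cdot;z)$ is $\mu$-strongly concave. We then put $\kappa=\ell/\mu$ and denote the unique maximizer by $\theta^*(w;z)$. The function $f_{\max}(w;z)=\sup_{\theta\in\Theta}f(w,\theta;z)$ is $L_w$-Lipschitz in $w$, being a supremum of such functions.

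Both algorithms receive a dataset $S=(z_1,\ldots,z_n)$, start from a fixed point, and output $w_T$. Iteration $s=1,\ldots,T$ uses the sample $z=z_{i_s}$. The indices are drawn independently of $S$, and each is uniform on $\{1,\ldots,n\}$. They need not be independent of one another. Given $c,r>0$, the updates are
\begin{align*}
\sgda:\quad &w_s=\Pi_\W\Bigl(w_{s-1}-\frac cs\nabla_wf(w_{s-1},\theta_{s-1};z)\Bigr),\\
&\theta_s=\Pi_\Theta\Bigl(\theta_{s-1}+\frac{cr^2}s\nabla_\theta f(w_{s-1},\theta_{s-1};z)\Bigr),\\
\sgdmax:\quad &w_s=\Pi_\W\Bigl(w_{s-1}-\frac cs\nabla_wf\bigl(w_{s-1},\theta^*(w_{s-1};z);z\bigr)\Bigr).
\end{align*}
Thus SGDmax is stochastic gradient descent on $f_{\max}$, as in the proofs of \citet{FO}. The Euclidean projections $\Pi$ keep the iterates feasible and do not increase distances.

We use one standard fact \citep[cf.][Lemma 3.7]{HRS}. If $\varphi$ is concave on $\Theta$ with $\ell$-Lipschitz gradient, then
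\begin{equation}\label{eq:ascent}
\theta\mapsto\theta+\beta\nabla\varphi(\theta)\quad\text{is $1$-Lipschitz for }0\le\beta\le 1/\ell.
\end{equation}
Indeed, for $\varphi\in C^2$ the Jacobian is symmetric with spectrum in $[0,1]$. The general case follows by mollifying near a segment in the interior of $\Theta$, and extends to the boundary by continuity.

\section{Stability-based Generalization Analysis by Single-step Replacement}
Let $S$ consist of $n$ independent copies of a random variable $Z$. For a loss $h(w;z)$ and an algorithm with output $A(S)\in\W$, define
\[
\epsilon_h(A)=\E_{S,A}\Bigl[\E_Z\,h(A(S);Z)-\frac1n\sum_{i=1}^nh(A(S);z_i)\Bigr].
\]
We call $A$ \emph{$\epsilon$-uniformly stable for $h$} if $\E_A|h(A(S);z)-h(A(S');z)|\le\epsilon$ for all $z$ and all $S,S'$ differing in one entry. All our bounds have the form
\[
\B(K,q)=\frac{1+1/q}{n}\,K^{\frac1{q+1}}\,T^{\frac q{q+1}}.
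\]
Consider an algorithm with updates $x_s=G_s(x_{s-1};z_{i_s})$, whose state $x$ is either $w$ or $(w,\theta)$.

\begin{mydef}
Let $b,q>0$ and $\rho\ge1$. The algorithm is $(b,\rho,q)$-controlled if there is a norm $N$ on states, with $N(x)\ge\|w\|$, such that for every $z$:
\begin{enumerate}
\item[(C1)] for all $s\ge1$, the map $G_s(\cdot;z)$ moves $w$ by at most $b/s$, and moves $x$ by at most $\rho b/s$ in the norm $N$;
\item[(C2)] for all $s>\rho q$, the map $G_s(\cdot;z)$ is $(1+q/s)$-Lipschitz in the norm $N$.
\end{enumerate}
\end{mydef}

\begin{thm}\label{thm:replace}
Let $A$ be $(b,\rho,q)$-controlled, and let $h(w;z)\in[0,1]$ be $\Lambda$-Lipschitz in $w$. Then $A$ is $\B(2\rho b\Lambda,q)$-uniformly stable for $h$, and $|\epsilon_h(A)|\le\B(2\rho b\Lambda,q)$.
\end{thm}
\begin{proof}
See Appendix \ref{app:replace}.
\end{proof}

\section{Generalization Analysis for Non-convex Minimax Problems}
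We first consider the generalization risk with the maximum inside the expectation,
\[
\ein(A)=\epsilon_{f_{\max}}(A).
\]
This is the quantity treated in the proof of Theorem 5 of \citet{FO}, which concludes from uniform stability for $f_{\max}$. The following is that theorem.

\begin{thm}\label{thm:main}
Suppose that $f$ is non-convex $\mu$-strongly-concave, that Assumptions 1 and 2 hold, and that $0\le f_{\max}\le1$. For all $c,r>0$ and $n,T\ge1$,
\begin{align}
|\ein(\sgda)|&\le\frac{1+\frac1{(r+1)c\ell}}n\,\bigl(2(r+1)cLL_w\bigr)^{\frac1{(r+1)c\ell+1}}\,T^{\frac{(r+1)c\ell}{(r+1)c\ell+1}},\label{eq:sgda}\\
|\ein(\sgdmax)|&\le\frac{1+\frac2{(\kappa+2)c\ell}}n\,\bigl(2cL_w^2\bigr)^{\frac2{(\kappa+2)c\ell+2}}\,T^{\frac{(\kappa+2)c\ell}{(\kappa+2)c\ell+2}}.\label{eq:sgdmax}
\end{align}
The right-hand sides also bound the uniform stability of the two algorithms for $f_{\max}$.
\end{thm}
\begin{proof}
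See Appendix \ref{app:main}.
\end{proof}
The original statement has $12(r+1)$ in place of $2(r+1)$ and requires $1\le r\le\kappa$. Our proof of \eqref{eq:sgda} uses concavity but not strong concavity.

\begin{remark}
The proof also avoids two gaps in the original argument. Lemma 4 of \citet{FO} requires stepsizes at most $1/\ell$, which can fail in the early iterations. Their Lemma 6 asserts that $f_{\max}$ is $(1+\kappa/2)\ell$-smooth, which fails for $\kappa>2$: the $\ell$-smooth objective $\frac\mu2(w^2-\theta^2)+\sqrt{\ell^2-\mu^2}\,w\theta$ has $f_{\max}''=\kappa\ell$ near the origin.
\end{remark}

The same estimates give two further bounds. The second is Theorem 6 of \citet{FO}, again for the risk treated in its proof.

\begin{cor}\label{cor}
\begin{enumerate}
\item In the setting of Theorem \ref{thm:main}, $|\ein(\sgdmax)|\le\B\bigl((\kappa+2)cL_w^2,\,c\ell\bigr)$.
\item Let $0\le f\le1$ satisfy Assumptions 1 and 2, with no concavity assumed. If both stepsizes of SGDA at iteration $s$ are at most $c/s$, then $|\ein(\sgda)|\le\B(2cLL_w,c\ell)$.
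\end{enumerate}
\end{cor}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}
The first part removes $\kappa$ from the exponent of $T$. Consequently, comparing the exponents in \eqref{eq:sgda} and \eqref{eq:sgdmax} does not establish an advantage for simultaneous training.

We now turn to the risk in the original definition, with the maximum outside the expectation:
\[
\eout(A)=\E_{S,A}\Bigl[\max_{\theta\in\Theta}\E_Zf(A(S),\theta;Z)-\max_{\theta\in\Theta}\frac1n\sum_{i=1}^nf(A(S),\theta;z_i)\Bigr].
\]
If maximization commutes with both averages, then $\eout=\ein$ and Theorem \ref{thm:main} applies unchanged. The next result covers the general case.

\begin{thm}\label{thm:out}
Assume the hypotheses of Theorem \ref{thm:main}, with $r\ge1$. Put $\Lambda=L\sqrt{1+\kappa^2}$ and $D=1+L^2/(2\mu)$.
\begin{enumerate}
\item For all $n,T\ge1$,
\begin{align*}
\eout(\sgda)&\le\B\bigl(2(r+1)cL\Lambda D^q,\,q\bigr)&&\text{with }q=(r+1)c\ell,\\
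\eout(\sgdmax)&\le\B\bigl(2cL_w\Lambda D^q,\,q\bigr)&&\text{with }q=(1+\kappa/2)c\ell.
\end{align*}
\item There is a $T_0$, depending only on $c,r,L,L_w,\ell,\mu$, such that for all $T\ge T_0$ and all $n$, the right-hand sides of \eqref{eq:sgda} and \eqref{eq:sgdmax} bound $\eout(\sgda)$ and $\eout(\sgdmax)$, respectively.
\item The restriction on $T$ in part 2 cannot be dropped. For $T=1$ and every $n\ge2$, there is an instance with $1\le r\le\kappa$ in which both bounds fail, even with $12(r+1)$ in place of $2(r+1)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:out}.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bousquet and Elisseeff(2002)]{BE}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.

\bibitem[Elisseeff et~al.(2005)]{EEP}
A.~Elisseeff, T.~Evgeniou, and M.~Pontil. Stability of randomized learning algorithms. \emph{JMLR}, 6:55--79, 2005.

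\bibitem[Farnia and Ozdaglar(2020)]{FO}
F.~Farnia and A.~Ozdaglar. Train simultaneously, generalize better: Stability of gradient-based minimax learners. arXiv:2010.12561, 2020. Conference version: \emph{ICML}, PMLR 139:3174--3185, 2021.

\bibitem[Hardt et~al.(2016)]{HRS}
M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016. arXiv:1509.01240.

\bibitem[Lei et~al.(2021)]{Lei}
Y.~Lei, Z.~Yang, T.~Yang, and Y.~Ying. Stability and generalization of stochastic gradient methods for minimax problems. \emph{ICML}, 2021. arXiv:2105.03793.

\bibitem[Lin et~al.(2020)]{LJJ}
T.~Lin, C.~Jin, and M.~I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. \emph{ICML}, 2020. arXiv:1906.00331.

\bibitem[London(2017)]{London}
B.~London. A PAC-Bayesian analysis of randomized learning with application to stochastic gradient descent. \emph{NIPS}, 2017. arXiv:1709.06617.

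\bibitem[Ozdaglar et~al.(2022)]{OPZZ}
A.~Ozdaglar, S.~Pattathil, J.~Zhang, and K.~Zhang. What is a good metric to study generalization of minimax learners? \emph{NeurIPS}, 2022. arXiv:2206.04502.

\bibitem[Richards and Rabbat(2021)]{RR}
D.~Richards and M.~Rabbat. Learning with gradient descent and weakly convex losses. arXiv:2101.04968, 2021.

\bibitem[Xiao et~al.(2024)]{Xiao}
J.~Xiao, J.~Zhang, Z.-Q. Luo, and A.~Ozdaglar. Uniformly stable algorithms for adversarial training and beyond. arXiv:2405.01817, 2024.

\bibitem[Zhang et~al.(2021)]{Zhang}
Y.~Zhang, W.~Zhang, S.~Bald, V.~Pingali, C.~Chen, and M.~Goswami. Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274, 2021.
\end{thebibliography}

\appendix
\section{Proofs}
Sections \ref{app:replace} and \ref{app:main} contain the entire proof of the main theorem.

\subsection{Proof of Theorem \ref{thm:replace}}\label{app:replace}
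Consider two runs whose sequences of samples differ only at iteration $t$. We claim that
\begin{equation}\label{eq:one}
\|w_T-w'_T\|\le\frac{2\rho b}t\Bigl(\frac Tt\Bigr)^q.
\end{equation}
Let $H=\sum_{s=t+1}^T1/s\le\log(T/t)$, so that $1+qH\le e^{qH}\le(T/t)^q$. If $t>\rho q$, then $N(x_t-x'_t)\le2\rho b/t$ by (C1). By (C2), the remaining iterations multiply this distance by at most $\prod_{s=t+1}^T(1+q/s)\le e^{qH}$. If $t\le\rho q$, then (C1) alone gives
\[
\|w_T-w'_T\|\le\sum_{s=t}^T\frac{2b}s=\frac{2b}t(1+tH)\le\frac{2\rho b}t(1+qH).
\]
This proves \eqref{eq:one}. Define $\tau$ by $\tau^{q+1}=2\rho b\Lambda T^q$. Whatever the other samples are, changing the sample at iteration $t$ therefore changes $h(w_T;z)$ by at most $\min\{1,(\tau/t)^{q+1}\}$.

Now let $S,S'$ differ in entry $i$, and fix the indices $i_1,\ldots,i_T$. Turn the run on $S$ into the run on $S'$ by changing, one at a time, the samples at the iterations $t$ with $i_t=i$. The triangle inequality and $\Pr(i_t=i)=1/n$ give
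\[
\E_A\bigl|h(A(S);z)-h(A(S');z)\bigr|
\le\frac1n\sum_{t=1}^T\min\Bigl\{1,\Bigl(\frac\tau t\Bigr)^{q+1}\Bigr\}
\le\frac1n\int_0^\infty\min\Bigl\{1,\Bigl(\frac\tau t\Bigr)^{q+1}\Bigr\}dt
=\frac{\tau+\tau/q}n.
\]
The last expression is $\B(2\rho b\Lambda,q)$.

Finally, let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $Z$. Exchanging $z_i$ and $Z$ shows that $\epsilon_h(A)=\frac1n\sum_i\E[h(A(S^{(i)});z_i)-h(A(S);z_i)]$, so $|\epsilon_h(A)|$ obeys the same bound. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{lemma}\label{lem}
Let $f$ be non-convex $\mu$-strongly-concave and satisfy Assumptions 1 and 2.
\begin{enumerate}
\item[(a)] SGDA is $(cL,\lambda,\lambda c\ell)$-controlled for every $\lambda\ge1$ with $1+r^2/\lambda\le\lambda$.
\item[(b)] SGDmax is $(cL_w,\rho,\lambda c\ell)$-controlled for all $\rho,\lambda\ge1$ with $\rho\lambda\ge\kappa/2$.
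\end{enumerate}
\end{lemma}
\begin{proof}
Fix $s$ and $z$, put $\alpha=c/s$, and omit $z$ from the notation. For two points, write $u=\|w-w'\|$ and $v=\|\theta-\theta'\|$, and let $u_+,v_+$ be these distances after the update.

(a) Take $N(w,\theta)=\|w\|+\|\theta\|/\lambda$. The update moves $w$ by at most $\alpha L$ and the state by at most $(1+r^2/\lambda)\alpha L\le\lambda\alpha L$, which is (C1). If $s>\lambda^2c\ell$, then $r^2\alpha\le1/\ell$ because $r\le\lambda$, and
\[
u_+\le u+\alpha\ell(u+v),\qquad v_+\le v+r^2\alpha\ell u.
\]
The first inequality follows from Assumption 2. For the second, change $\theta$ to $\theta'$ using \eqref{eq:ascent}, and then change $w$ to $w'$ using Assumption 2. Hence
\[
u_++\frac{v_+}\lambda\le u+\frac v\lambda+\alpha\ell\Bigl[\Bigl(1+\frac{r^2}\lambda\Bigr)u+v\Bigr]\le(1+\lambda\alpha\ell)\Bigl(u+\frac v\lambda\Bigr),
\]
which is (C2).

(b) Take $N(w)=\|w\|$. Condition (C1) holds because $\|\nabla_wf\|\le L_w$. Let $\theta,\theta'$ be the maximizers at $w,w'$, and put $g=\nabla_wf(w,\theta)$ and $g'=\nabla_wf(w',\theta')$. Strong concavity at the maximizer $\theta'$, followed by smoothness in $w$, gives
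\[
f(w',\theta')\ge f(w',\theta)+\frac\mu2v^2\ge f(w,\theta)+\langle g,w'-w\rangle-\frac\ell2u^2+\frac\mu2v^2.
\]
Adding the same inequality with the points exchanged yields $\langle g-g',w-w'\rangle\ge\mu v^2-\ell u^2$. Also $\|g-g'\|^2\le\ell^2(u^2+v^2)$ by Assumption 2. Expanding the square,
\[
u_+^2\le\|w-w'-\alpha(g-g')\|^2\le(1+\alpha\ell)^2u^2+\alpha(\alpha\ell^2-2\mu)v^2.
\]
If $s>\rho\lambda c\ell\ge\kappa c\ell/2$, then $\alpha\ell^2\le2\mu$. Thus $u_+\le(1+\alpha\ell)u\le(1+\lambda\alpha\ell)u$, which is (C2).
\end{proof}
Apply Theorem \ref{thm:replace} with $h=f_{\max}$ and $\Lambda=L_w$. Part (a) with $\lambda=r+1$ gives \eqref{eq:sgda}. Part (b) with $\rho=1$ and $\lambda=1+\kappa/2$ gives \eqref{eq:sgdmax}. \qed

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}
For part 1, use Lemma \ref{lem}(b) with $\rho=1+\kappa/2$ and $\lambda=1$. For part 2, take $N$ to be the Euclidean norm. Update $s$ moves the state by at most $cL/s$ and is $(1+c\ell/s)$-Lipschitz, so SGDA is $(cL,1,c\ell)$-controlled. In both cases, apply Theorem \ref{thm:replace} to $f_{\max}$. \qed

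\subsection{Proof of Theorem \ref{thm:out}}\label{app:out}
\textbf{Part 1.} The population objective $R(w,\theta)=\E_Zf(w,\theta;Z)$ inherits smoothness and strong concavity from $f$. Its maximizer $\bar\theta(w)$ is $\kappa$-Lipschitz, by the following standard argument \citep{LJJ}. Put $\theta=\bar\theta(w)$, $\theta'=\bar\theta(w')$ and $y=\theta-\theta'$. Optimality gives $\langle y,\nabla_\theta R(w,\theta)\rangle\ge0\ge\langle y,\nabla_\theta R(w',\theta')\rangle$, so
\[
\mu\|y\|^2\le\langle y,\nabla_\theta R(w,\theta')-\nabla_\theta R(w,\theta)\rangle
\le\langle y,\nabla_\theta R(w,\theta')-\nabla_\theta R(w',\theta')\rangle\le\ell\|y\|\,\|w-w'\|.
\]
Hence $h(w;z)=f(w,\bar\theta(w);z)$ is $\Lambda$-Lipschitz in $w$. Strong concavity and $\|\nabla_\theta f\|\le L$ imply
\[
h\le f_{\max}\le h+\sup_{a\ge0}\Bigl(La-\frac\mu2a^2\Bigr)=h+\frac{L^2}{2\mu},
\]
so $h$ takes values in $[1-D,1]$. The population mean of $h(w;\cdot)$ is $\max_\theta R(w,\theta)$, and its empirical mean is at most $\max_\theta\frac1n\sum_if(w,\theta;z_i)$. Theorem \ref{thm:replace}, applied to $(1-h)/D$, now shows that every $(b,\rho,q)$-controlled algorithm satisfies
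\begin{equation}\label{eq:out}
\eout(A)\le\epsilon_h(A)\le D\,\B(2\rho b\Lambda/D,q)=\B(2\rho b\Lambda D^q,q).
\end{equation}
The parameters used for Theorem \ref{thm:main} give part 1.\vspace{0.2cm}

\noindent\textbf{Part 2.} For SGDA, use Lemma \ref{lem}(a) with $\lambda=r+2/3$. This is allowed because $\lambda(\lambda-1)=r^2+r/3-2/9\ge r^2$. For SGDmax, use Lemma \ref{lem}(b) with $\rho=1+\kappa/2$ and $\lambda=1$. In each case \eqref{eq:out} holds with a strictly smaller $q$ than in Theorem \ref{thm:main}. The ratio of this bound to the right-hand side of \eqref{eq:sgda} or \eqref{eq:sgdmax} is therefore $CT^{-\delta}$, where $C,\delta>0$ depend only on $c,r,L,L_w,\ell,\mu$. It is at most $1$ for $T\ge C^{1/\delta}$.\vspace{0.2cm}

\noindent\textbf{Part 3.} Let $Z$ be uniform on $\{1,\ldots,5\}$, let $\W=[0,1]^5$ and $\Theta=[0,1]$, and let $e_1,\ldots,e_5$ be the standard basis. For $M\ge1$, set
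\[
f(w,\theta;z)=1-\langle w,e_z\rangle-M\bigl(\theta-\langle w,e_z\rangle\bigr)^2.
\]
Then $f_{\max}=1-\langle w,e_z\rangle\in[0,1]$, and the hypotheses hold with $\mu=2M$ and $L=L_w=\ell=4M$, so $\kappa=2$. Take $c=r=T=1$ and start at the origin. Both algorithms output $e_j$, where $j=z_{i_1}$.

Under a distribution giving mass $p$ to $j$, the mean of $f(e_j,\theta;\cdot)$ is maximized at $\theta=p$, with value $1-p-Mp(1-p)$. In the population, $p=1/5$. In the dataset, the mass is $\hat p=(1+X)/n$ with $X\sim{\rm Binomial}(n-1,1/5)$. We have
\[
\E\hat p=\frac{n+4}{5n},\qquad \E[\hat p(1-\hat p)]=\frac{4(n-1)(n+3)}{25n^2}.
\]
Consequently, for both algorithms,
\[
\eout=\frac4{5n}+\frac{4(2n-3)}{25n^2}\,M,
\]
which tends to infinity with $M$ for every $n\ge2$. Both claimed bounds have $q=8M$. Even with the factor $12$, they are at most
\[
\frac{1+1/(8M)}n\,(384M^2)^{1/(8M+1)},
\]
which tends to $1/n$. Both therefore fail for large $M$. \qed

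\end{document}
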